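# LMS-CAST: Learning the Kernel Without Learning the Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed to choose a kernel for ridge regression when only the kernel has to be returned. At regularisation level $\lambda$ and accuracy $\varepsilon$, learning a predictor takes order $1/(\lambda\varepsilon)$ labelled examples. We prove that choosing among $M$ kernels takes order
$$\frac{\log^2(1/\varepsilon)}{\lambda\log(1/\lambda)}$$
examples, with matching upper and lower bounds. This holds when the population ridge solutions are bounded and $\varepsilon^{-1}\log M\le\lambda^{-1/2+\theta}$ for a fixed $\theta>0$. Nothing is assumed about the dimension, the spectrum or the correctness of the model. For fixed $\varepsilon$ and $M$, only $O(\lambda^{-1/2-\theta})$ of the examples need labels. We also find the optimal dependence on the size of the ridge solutions, and extend the upper bound to families of finite pseudo-dimension. Our selector, LMS-CAST, makes one pass of least mean squares per kernel and combines its predictions with explicit signed weights.

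## 1 Introduction

Choosing the kernel is the first step in any kernel method. The same decision arises when one of several pre-trained representations is picked for a linear probe. A standard formulation minimises the regularised risk over both the kernel and the predictor (Lanckriet et al., 2004; Micchelli and Pontil, 2005). For the squared loss, the quality of a kernel $k$ is then
$$R_k(\lambda)=\min_{f\in\mathcal H_k}\ \mathbb E(Y-f(X))^2+\lambda\|f\|_{\mathcal H_k}^2 .$$

However, the usual guarantees certify a kernel by exhibiting a good predictor for it, found by joint minimisation or on a training fold. They say nothing until there are enough data to train. One would often prefer to pick the kernel from a small pilot sample, and only then pay for a training set.

We show that this is possible and determine the optimal size of the pilot sample. We first estimate the heavily regularised risks $R_k(s)$, for $s\gg\lambda$, with very small bias. We then extrapolate these estimates down to $\lambda$.

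**Learning Kernels.** Srebro and Ben-David (2006) showed that learning at margin $\gamma$ with a kernel family of pseudo-dimension $d$ has complexity $\widetilde O(d+\gamma^{-2})$, where $\gamma^2$ plays the role of $\lambda$. Later bounds refine the dependence on the family (Ying and Campbell, 2010; Cortes et al., 2010). All of them retain the cost of learning with a single kernel, as they must, since they concern the final predictor. Kernel-target alignment (Cristianini et al., 2001) can be computed before training, but its maximiser need not minimise $R_k(\lambda)$.

**Estimating Learnability.** The closest earlier work is that of Kong and Valiant (2018). Under moment assumptions, they estimate the error of the best linear predictor in dimension $D$ from $O(\sqrt D)$ examples when the covariance is known; see also Dicker (2014) and Foster et al. (2019). For unknown covariance, their sublinear bounds assume a well-specified linear model and a bounded spectrum, which in our normalisation means covariance eigenvalues of size $O(\lambda)$. Higher-order bias reduction (Koltchinskii, 2021) applies to Gaussian models whose dimension is small compared with the sample size. These results leave open the sample complexity for a general kernel, an unknown input distribution and arbitrary labels.

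**Estimating the Unseen.** Many properties of a discrete distribution can be estimated with a logarithmic factor fewer samples than are needed to learn it (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018). Likewise, the species discovery curve can be extrapolated by a logarithmic factor (Good and Toulmin, 1956; Orlitsky et al., 2016). These methods count repeated symbols, and so correspond to the kernel $\mathbf 1\{x=x'\}$. We obtain the same gain for general kernels, where there are no repetitions to count.

**Outline and Summary of Contributions.** Section 2 defines the selection problem. Section 3 introduces our one-pass estimates, and Section 4 combines them into LMS-CAST. Section 5 gives the optimal sample complexity and compares it with the cost of training. All proofs are in the appendices.

## 2 Background

**Kernel Ridge Regression.** We observe i.i.d. copies of $(X,Y)\sim P$ with $|Y|\le1$. All kernels are measurable, have separable reproducing kernel Hilbert spaces, and satisfy $k(x,x)\le1$. For a kernel with feature map $\phi$, put
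$$\mu=\mathbb E[Y\phi(X)],\qquad \Sigma=\mathbb E[\phi(X)\otimes\phi(X)].$$
The minimiser defining $R_k(s)$ is $f_{k,s}=(\Sigma+s)^{-1}\mu$. We work with the *explained value*
$$A_k(s):=\mathbb EY^2-R_k(s)=\mathbb E[Yf_{k,s}(X)]=\mathbb Ef_{k,s}(X)^2+s\|f_{k,s}\|^2\le1. \tag{1}$$
Minimising $R_k(\lambda)$ over $k$ is the same as maximising $A_k(\lambda)$.

**Kernel Selection.** Fix $\lambda>0$, $B\ge1$ and a family $\mathcal K$ of kernels, and write
$$\kappa:=\frac1{\lambda B^2}.$$

**Definition 1.** A distribution $P$ is *$B$-regular* if $|f_{k,s}(X)|\le B$ almost surely for every $k\in\mathcal K$ and $s\ge\lambda$. A selector is *$\varepsilon$-accurate* if, for every $B$-regular $P$, it returns with probability at least $2/3$ a kernel $\hat k\in\mathcal K$ such that
$$R_{\hat k}(\lambda)\le\inf_{k\in\mathcal K}R_k(\lambda)+\varepsilon .$$

By (1), every distribution is $\lambda^{-1/2}$-regular when $\lambda\le 1$. Every distribution is $1$-regular if clipping a function to $[-1,1]$ never increases its norm. This is the case for partition kernels, the Laplace kernel on the line, and regularised graph Laplacian kernels.

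**Least Mean Squares.** Given inputs $x_i$ and arbitrary real labels $y_i$, the LMS algorithm (Widrow and Hoff, 1960) with unit step starts at $w_0=0$ and computes
$$p_i=\langle w_{i-1},\phi(x_i)\rangle,\qquad w_i=w_{i-1}+(y_i-p_i)\phi(x_i).$$
Expanding the square gives $\|w_i\|^2\le\|w_{i-1}\|^2+y_i^2-p_i^2$. Summing gives the classical energy inequality (Cesa-Bianchi et al., 1996; Hassibi et al., 1996):
$$\|w_i\|^2+\sum_{j\le i}p_j^2\le\sum_{j\le i}y_j^2 . \tag{2}$$
We use two consequences. First, summation by parts shows that, for non-increasing weights $\omega_i\ge0$,
$$\sum_{i\le m}\omega_ip_i^2\le\sum_{i\le m}\omega_iy_i^2 . \tag{3}$$
Second, if $\Gamma$ is the strictly lower triangular part of the Gram matrix, then $p=\Gamma(y-p)$. Hence
$$p=Wy,\qquad W=I-(I+\Gamma)^{-1},\qquad \|W\|_{\rm op}\le1 . \tag{4}$$
The matrix $W$ is strictly lower triangular and does not depend on the labels.

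**Martingale Concentration.** We use the following form of Freedman's inequality.

**Theorem 1** (Freedman, 1975). *Let $\xi_1,\dots,\xi_m$ be martingale differences with $|\xi_i|\le b$, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. For $u,v>0$,*
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>\sqrt{2vu}+\tfrac23bu\ \text{ and }\ \sum_i\mathbb E_{i-1}\xi_i^2\le v\Big)\le2e^{-u}.$$

## 3 Estimating the Ridge Path in One Pass

Extrapolation amplifies errors, so we need very accurate estimates of $A_k(s)$ when $ms$ is only logarithmically large. The plug-in estimate from $m$ examples is unsuitable, since its bias can be of order $1/(ms)$.

**Our Proposal.** We run LMS once, without regularisation, and compute the *discounted score*
$$\widehat A_k(s):=\sum_{i=1}^m\omega_i(s)\,Y_ip_i,\qquad \omega_i(s):=s(1+s)^{-i}.$$
Each example is predicted before it is used for training, as in progressive validation (Blum et al., 1999), so no hold-out set is needed.

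Neu and Rosasco (2018) showed that geometric averaging of stochastic gradient iterates acts as ridge regularisation. We prove an exact martingale decomposition of the discounted score. It shows that the bias is exponentially small in $ms$, and that the fluctuations are of order $B\sqrt s$ with exponential tails (Theorem 6). This holds even when every iterate is a poor predictor.

**Using Fewer Labels.** Draw $b_i\sim\mathrm{Bernoulli}(q)$ independently of each other and of the data, and read $Y_i$ only when $b_i=1$. The *masked score* $\widetilde A_k(s)$ replaces $Y_i$ by $b_iY_i/q$, both in LMS and in the sum.

By (4), this is a quadratic form in the labels whose matrix is learnt from all the inputs. After conditioning, that matrix is fixed and only a chaos in the masks remains. Biggs et al. (2023) use such conditioning to analyse permutation tests with kernels learnt from the unlabelled pooled sample. Here it shows that $q$ can be nearly as small as $\sqrt s$ (Theorem 7).

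## 4 LMS-CAST: Forecasting by Rational Extrapolation

The function $s\mapsto A_k(s)$ is a mixture of the functions $\sigma/(\sigma+s)$ over eigenvalues $\sigma$ of $\Sigma$. It therefore suffices to approximate $\sigma/(\sigma+\lambda)$, uniformly over $\sigma\ge0$, by a combination of the functions $\sigma/(\sigma+s_j)$ with large $s_j$.

For an integer $J$ and $0<h\le J/2$, define nodes and coefficients for $1\le j\le J$ by
$$s_j=\frac{\lambda(J+j)^2}{h^2},\qquad
c_j=\frac{4s_j}{(s_j-\lambda)(\beta+\beta^{-1})}\prod_{\substack{r=1\\ r\ne j}}^J\frac{2J+r+j}{r-j},\qquad
\beta=\prod_{r=1}^J\frac{J+r+h}{J+r-h}. \tag{5}$$
These come from the classical Chebyshev–Markov rational functions (see Borwein and Erdélyi, 1995). Their approximation error is at most $2e^{-h}$, and they amplify noise by at most $22^J$ (Theorem 8).

**Definition 2** (LMS-CAST). Given $\lambda,B,\varepsilon$ and $\theta\in(0,1/2)$, put
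$$\ell=\log\kappa,\qquad h=\log(16/\varepsilon),\qquad J=\lfloor\theta\ell/8\rfloor .$$
If $h\le J/2$, use the nodes and coefficients (5). Otherwise use the single node $s_1=\lambda$ with $c_1=1$. Draw $m=\lceil4\ell/s_1\rceil$ examples and return a kernel maximising
$$\widehat{\operatorname{CAST}}_k:=\sum_jc_j\widehat A_k(s_j).$$
The masked version uses $\widetilde A_k$ in place of $\widehat A_k$.

All kernels share the same sample, and all nodes share the same LMS pass. Each pass takes $O(m^2)$ kernel evaluations and arithmetic operations.

## 5 Sample Complexity of Kernel Selection

**Theorem 2** (LMS-CAST Upper Bound). *For each $\theta\in(0,1/2)$ there are $C,\varepsilon_0>0$ such that the following holds. Let $|\mathcal K|=M$, let $P$ be $B$-regular, and suppose that $\varepsilon\le\varepsilon_0$, $\delta\le1/3$ and*
$$\varepsilon^{-1}\log(M/\delta)\le\kappa^{1/2-\theta}. \tag{6}$$
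*Then LMS-CAST uses*
$$m\le C\,\frac{\log^2(1/\varepsilon)}{\lambda\log\kappa}$$
*examples. With probability at least $1-\delta$, we have $|\widehat{\operatorname{CAST}}_k-A_k(\lambda)|\le\varepsilon/2$ for all $k\in\mathcal K$, and hence $R_{\hat k}(\lambda)\le\min_kR_k(\lambda)+\varepsilon$.*

*The masked version has the same guarantee for a choice of $q$ whose expected number of labels is*
$$qm\le C\lambda^{-1/2-\theta}\,\varepsilon^{-1}\log(M/\delta).$$

The number of examples cannot be improved, even with two kernels and all labels observed.

**Theorem 3** (Matching Lower Bound). *There are universal $c,\varepsilon_0>0$ such that, whenever $B\ge1$ and $\kappa^{-1/2}\le\varepsilon\le\varepsilon_0$, there is a family of two kernels for which every $\varepsilon$-accurate selector needs*
$$m\ge c\,\frac{\log^2(1/\varepsilon)}{\lambda\log\kappa}.$$

The next result compares selection with training, and shows that both exponents $1/2$ in Theorem 2 are sharp.

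**Theorem 4** (Further Lower Bounds). *There are universal $c,\varepsilon_0,\lambda_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $\lambda\le\lambda_0$.*

*(a) There is a kernel, for which every distribution is $1$-regular, such that returning a function $g$ with $\mathbb E(Y-g(X))^2\le R_k(\lambda)+\varepsilon$ with probability $2/3$ requires $c/(\lambda\varepsilon)$ labelled examples. This holds even if the law of $X$ is known.*

*(b) There are two kernels for which any $\varepsilon$-accurate selector, whose label positions are chosen independently of the data, reads at least $c\lambda^{-1/2}$ labels in expectation. This holds even if $B=1$ and the law of $X$ is known.*

*(c) If $B\ge2$, $\kappa\ge100$ and $M\ge2$, there are $M$ kernels for which every $\varepsilon$-accurate selector needs $m\ge\log(2M/3)/(4\lambda\sqrt\kappa)$.*

**Discussion.** Theorems 2 and 3 determine the worst-case sample complexity up to constants throughout the range (6). In this range, choosing among exponentially many kernels costs no more than choosing between two. Theorem 4(c) shows that this fails once $\log M$ is polynomially larger than $\sqrt\kappa$.

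For one kernel, LMS with step size of order $\varepsilon$ attains the training rate $1/(\lambda\varepsilon)$ in expectation (Cesa-Bianchi et al., 1996). Selection replaces $1/\varepsilon$ by $\log^2(1/\varepsilon)$ and saves a further factor $\log\kappa$. For example, with $B=1$ and $\varepsilon=\lambda^{1/4}$, selection takes order $\lambda^{-1}\log(1/\lambda)$ examples and training takes order $\lambda^{-5/4}$.

For fixed $M$ and small fixed $\varepsilon$, selection is possible with $o(1/\lambda)$ examples exactly when $B=o(\lambda^{-1/2})$. For necessity, apply Theorem 3 with $\kappa$ a large constant, and note that increasing $B$ only enlarges the class of distributions. Thus some restriction on the ridge solutions is needed, and any asymptotic improvement on the trivial bound is enough.

**Additional Technical Results.** The same sample size suffices for infinite families, and under a moment condition when there are few kernels.

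**Theorem 5** (Extensions). *Fix $\theta\in(0,1/4)$ and let $\varepsilon\le\varepsilon_0(\theta)$. In each case below, the unmasked scores satisfy $\sup_k|\widehat{\operatorname{CAST}}_k-A_k(\lambda)|\le\varepsilon$ with probability at least $2/3$.*

*(a) $|\mathcal K|=M$ with $M/\varepsilon\le\kappa^{1/4-\theta}$, and $\mathbb Ef_{k,s}(X)^4\le B^2$ for all $k\in\mathcal K$ and $s\ge\lambda$.*

*(b) $P$ is $B$-regular, $\mathcal K$ is countable with pseudo-dimension $d\ge1$ as a class of functions on pairs, and $\varepsilon^{-1}d\log(1/\lambda)\le\kappa^{1/2-\theta}$. Here Definition 2 is used with $2B$ and $\theta/2$.*

By (1), $B$-regularity implies the moment condition in (a). Theorem 3 therefore shows that the rate is optimal under that condition too.

## 6 Conclusions

For ridge regression, learning the kernel is statistically easier than learning the predictor. We have determined by how much, and the optimal rate is attained by reweighting a single pass of LMS.

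Three questions remain. Our label bound has the optimal exponent in $\lambda$, but we have not determined its optimal dependence on $\varepsilon$ and $M$. We do not have matching bounds for all parameters outside (6). Finally, our argument uses the linearity of the squared-loss gradient, and we do not know whether the same saving is possible for the hinge loss.

## Overview of Appendices

- **Appendix A** proves concentration of the discounted and masked scores.
- **Appendix B** analyses the extrapolation coefficients.
- **Appendix C** proves the upper bounds, Theorems 2 and 5.
- **Appendix D** proves the lower bounds, Theorems 3 and 4.

## A Concentration Results

Throughout this appendix we fix a kernel and $s\in(0,1]$, and abbreviate $f=f_{k,s}$, $A=A_k(s)$, $\widehat A=\widehat A_k(s)$, $\widetilde A=\widetilde A_k(s)$ and $\omega_i=\omega_i(s)$. We repeatedly use
$$\omega_i\le se^{-si/2},\qquad \sum_{i\le m}\omega_i=1-(1+s)^{-m},\qquad \sum_{i\le m}\omega_i^2\le s .$$

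**Theorem 6** (Discounted Score). *Let $B\ge1$.*

*(a) If $|f(X)|\le B$ almost surely and $u\ge1$, then with probability at least $1-3e^{-u}$,*
$$|\widehat A-A|\le11Bu\sqrt s+2e^{-ms/4}.$$

*(b) If $\mathbb Ef(X)^4\le B^2$, then $\mathbb E|\widehat A-A|\le8(B^2s)^{1/4}+2e^{-ms/4}$.*

**Theorem 7** (Masked Score). *Fix any data with $|Y_i|\le1$. If $u\ge1$ and $u\sqrt s\le q\le1$, then with probability at least $1-(2m+5)e^{-u}$ over the masks,*
$$|\widetilde A-\widehat A|\le5\sqrt{su}/q .$$

### A.1 Proof of Theorem 6

**Decomposition.** Put
$$f_i=f(X_i),\qquad a_i=\langle f,w_i\rangle,\qquad G_i=(Y_i-f_i)p_i+Y_if_i .$$
The ridge equation gives $\mathbb E[(Y-f(X))\phi(X)]=\mu-\Sigma f=sf$. Therefore
$$\mathbb E_{i-1}G_i=sa_{i-1}+A .$$
The LMS update gives $a_i-a_{i-1}=(Y_i-p_i)f_i=G_i-Y_ip_i$. Combining the two identities,
$$Y_ip_i=A+(G_i-\mathbb E_{i-1}G_i)+(1+s)a_{i-1}-a_i .$$
Since $(1+s)\omega_i=\omega_{i-1}$ and $a_0=0$, the last two terms telescope after weighting. With $\xi_i=\omega_i(G_i-\mathbb E_{i-1}G_i)$, we obtain
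$$\widehat A-A=\sum_{i\le m}\xi_i-\omega_ma_m-(1+s)^{-m}A . \tag{7}$$
By (1) and (2), $\|f\|\le s^{-1/2}$ and $\|w_i\|\le\sqrt i$. The last two terms of (7) therefore have total magnitude at most
$$(1+\sqrt{ms})\,e^{-ms/2}\le2e^{-ms/4}.$$
It remains to bound the martingale.

**Part (a).** We have $|G_i|\le2B\sqrt{i-1}+B\le3B\sqrt i$. Since $\sqrt t\,e^{-t/2}\le e^{-1/2}$, this gives $|\xi_i|\le4B\sqrt s$.

Let $Q_i=\omega_ip_i^2$. By (3), $\sum_iQ_i\le1$ on every sample. In particular $Q_i\in[0,1]$, so
$$\mathbb E_{i-1}e^{-Q_i}\le1-\tfrac12\mathbb E_{i-1}Q_i\le\exp\big(-\tfrac12\mathbb E_{i-1}Q_i\big).$$
Thus $\exp\big(\sum_i(\tfrac12\mathbb E_{i-1}Q_i-Q_i)\big)$ has expectation at most one. By Markov's inequality, $\sum_i\mathbb E_{i-1}Q_i\le2(1+u)$ with probability at least $1-e^{-u}$. On this event, using $\mathbb Ef(X)^2\le1$,
$$\sum_i\mathbb E_{i-1}\xi_i^2\le\sum_i\omega_i^2\big(8B^2\,\mathbb E_{i-1}p_i^2+2\big)\le16B^2s(1+u)+2s\le34B^2su .$$
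Theorem 1 now gives $|\sum_i\xi_i|\le(\sqrt{68}+8/3)Bu\sqrt s\le11Bu\sqrt s$, with total failure probability at most $3e^{-u}$.

**Part (b).** Let $t=(B/\sqrt s)^{1/2}\ge1$. Split $G_i=G_i'+G_i''$, where $G_i''=(Y_i-f_i)p_i\mathbf 1\{|f_i|>t\}$.

The martingale formed from $G_i'$ has variance at most $\sum_i\omega_i^2(8t^2\,\mathbb Ep_i^2+2)\le10t^2s$. By Cauchy–Schwarz, the martingale formed from $G_i''$ has expected absolute value at most
$$2\Big(\sum_i\omega_i\mathbb Ep_i^2\Big)^{1/2}\Big(\mathbb E\big[4f(X)^2\mathbf 1\{|f(X)|>t\}\big]\Big)^{1/2}\le\frac{4B}t .$$
Hence $\mathbb E|\sum_i\xi_i|\le(\sqrt{10}+4)(B^2s)^{1/4}$. ∎

### A.2 Proof of Theorem 7

Let $\zeta_i=Y_i(b_i/q-1)$. These variables are independent and centred. Each has variance at most $1/q$ and takes values in an interval of length at most $1/q$. With $\Omega=\operatorname{diag}(\omega_i)$, equation (4) gives
$$\widetilde A-\widehat A=\langle\zeta,\ \Omega WY+W^\top\Omega Y\rangle+\sum_i\omega_i\zeta_iz_i,\qquad z:=W\zeta .$$

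By (3), $\|\Omega WY\|^2\le s$, and by (4), $\|W^\top\Omega Y\|^2\le s$. Hoeffding's inequality bounds the magnitude of the linear term by $\sqrt{2su}/q$, except with probability $2e^{-u}$.

The second term is a martingale, since $z_i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. Each row of $W$ has norm at most one. By Hoeffding's inequality, $|z_i|\le\sqrt{u/2}/q$ for all $i$, except with probability $2me^{-u}$.

Since $\omega_i/s\le1$, we have $\mathbb E\exp(\sum_i\omega_ib_i/s)\le e^{2q/s}$. Hence $\sum_i\omega_ib_i\le2q+su\le3q$, except with probability $e^{-u}$. Apply (3) to the labels $\zeta$, and use $\zeta_i^2\le1+b_i/q^2$. On this event the predictable variance is at most
$$\frac sq\sum_i\omega_iz_i^2\le\frac sq\sum_i\omega_i\zeta_i^2\le\frac{4s}{q^2}.$$

Apply Theorem 1 to the differences $\omega_i\zeta_iz_i\mathbf 1\{|z_i|\le\sqrt{u/2}/q\}$, which are bounded by $s\sqrt{u/2}/q^2$. Outside a further event of probability $2e^{-u}$, the second term has magnitude at most
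$$\frac{\sqrt{8su}}q+\frac{su^{3/2}}{2q^2}\le\Big(\sqrt8+\frac12\Big)\frac{\sqrt{su}}q .$$
Adding the linear term proves the claim. ∎

## B Rational Extrapolation

**Theorem 8.** *The nodes and coefficients (5) satisfy $\sum_j|c_j|\le22^J$ and, for every kernel and distribution,*
$$\Big|A_k(\lambda)-\sum_jc_jA_k(s_j)\Big|\le2e^{-h}.$$

**Proof.** Put $t_j=\sqrt{s_j}$ and
$$F(z)=\prod_{j=1}^J\frac{t_j+z}{t_j-z}.$$
The rational function $\frac12(F(z)+F(-z))$ is even, so it equals $\rho(-z^2)$ for a rational function $\rho$. This function is finite at infinity, and its only poles are simple poles at the points $-s_j$. Since $|F|=1$ on the imaginary axis, $|\rho|\le1$ on $[0,\infty)$.

We have $F(\sqrt\lambda)=\beta$, so $\rho(-\lambda)=(\beta+\beta^{-1})/2$. Moreover,
$$\log\beta\ge\sum_{r=1}^J\frac{2h}{J+r}\ge h .$$
The residue of $\rho$ at $-s_j$ is
$$\lim_{z\to t_j}\tfrac12(t_j^2-z^2)F(z)=2s_j\prod_{r\ne j}\frac{2J+r+j}{r-j}.$$
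Partial fractions therefore give
$$\frac{\rho(\sigma)}{(\sigma+\lambda)\rho(-\lambda)}=\frac1{\sigma+\lambda}-\sum_j\frac{c_j}{\sigma+s_j}.$$
Multiplying by $\sigma\ge0$, we find
$$\Big|\frac\sigma{\sigma+\lambda}-\sum_j\frac{c_j\sigma}{\sigma+s_j}\Big|\le\frac1{\rho(-\lambda)}\le2e^{-h}. \tag{8}$$

Let $(\sigma_i,e_i)$ be the eigenpairs of $\Sigma$ with $\sigma_i>0$. The vector $\mu$ is orthogonal to the null space of $\Sigma$, so
$$A_k(s)=\sum_i\nu_i\frac{\sigma_i}{\sigma_i+s},\qquad \nu_i:=\frac{\langle\mu,e_i\rangle^2}{\sigma_i}.$$
Letting $s\downarrow0$ in (1) shows that $\sum_i\nu_i\le1$. Averaging (8) against these weights proves the error bound.

Finally, $s_j\ge4\lambda$ and $\beta+\beta^{-1}\ge2$. Hence
$$\sum_j|c_j|\le\frac83\sum_{j=1}^J\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}=\frac83\cdot8^{J-1}\frac{J^J}{J!}\le(8e)^J\le22^J .$$
This proves the coefficient bound. ∎

## C Upper Bounds

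### C.1 Proof of Theorem 2

Write $L=\log(M/\delta)\ge1$. Condition (6) forces $\kappa\ge\varepsilon^{-2}$. By decreasing $\varepsilon_0$, we may thus assume that $\kappa$ exceeds any given constant depending on $\theta$. Note also that $\lambda\le1/\kappa$.

**Parameters.** In both cases of Definition 2 there are at most $\ell$ nodes, and
$$\lambda\le s_j\le\lambda\ell^2\le1,\qquad \sum_j|c_j|\le\kappa^{\theta/2},\qquad e^{-ms_j/4}\le\frac1\kappa . \tag{9}$$
The extrapolation error is at most $2e^{-h}=\varepsilon/8$.

In both cases $s_1\ge\lambda J^2/(4h^2)$. Since $J\ge\theta\ell/16$, we get
$$m\le1+\frac{16\ell h^2}{\lambda J^2}\le C\,\frac{\log^2(1/\varepsilon)}{\lambda\ell}.$$

**Accuracy.** Apply Theorem 6(a) to every kernel and node, with $u=\log(6M\ell/\delta)\le L\ell$. By (9), $B\sqrt{s_j}\le\ell\kappa^{-1/2}$. With probability at least $1-\delta/2$, simultaneously for all $k$,
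$$|\widehat{\operatorname{CAST}}_k-A_k(\lambda)|
\le\frac\varepsilon8+\kappa^{\theta/2}\Big(\frac{11L\ell^2}{\sqrt\kappa}+\frac2\kappa\Big)
\le\frac\varepsilon8+13\ell^2\kappa^{-\theta/2}\varepsilon
\le\frac\varepsilon4 .$$
The second inequality uses (6).

**Labels.** Put
$$u'=\log\frac{2(2m+5)M\ell}\delta,\qquad q=\min\Big\{1,\ \frac{20\kappa^{\theta/2}\ell u'\sqrt\lambda}\varepsilon\Big\}.$$
If $q=1$, masking changes nothing. Otherwise Theorem 7 applies to every kernel and node. With probability at least $1-\delta/2$, masking changes each final score by at most
$$5\kappa^{\theta/2}\ell\sqrt{\lambda u'}/q\le\varepsilon/4 .$$
The bound on $qm$ follows from $m\le5\ell/\lambda$, $\kappa\le1/\lambda$ and $u'\le CL\log(1/\lambda)$. ∎

### C.2 Proof of Theorem 5

As above, we may assume that $\kappa$ is large.

**Part (a).** By Theorem 6(b) and (9),
$$\mathbb E\sum_{k\in\mathcal K}\sum_j|c_j|\,|\widehat A_k(s_j)-A_k(s_j)|\le10M\sqrt\ell\,\kappa^{\theta/2-1/4}\le10\sqrt\ell\,\kappa^{-\theta/2}\varepsilon .$$
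By Markov's inequality, this sum is at most $\varepsilon/2$ with probability at least $2/3$. Adding the extrapolation error proves the claim.

**Part (b).** We regard the sample as drawn from a large pool, and condition on the pool to obtain a finite family. The pool is used only in the proof. The hypotheses imply that $\lambda$ is small, $d\le\lambda^{-1/2}$, $\varepsilon\ge\sqrt\lambda$ and $m\le\lambda^{-2}$.

Draw $T=\lceil\lambda^{-12}\rceil$ examples from $P$, with empirical distribution $P_T$. Then draw $m$ examples from $P_T$. Their indices are distinct except with probability $m^2/T$, so their joint law is within $m^2/T$ of $P^m$ in total variation.

A class of pseudo-dimension $d$ with values in $[-1,1]$ has, on $n\ge d$ points, a sup-norm $\eta$-cover of size at most $(Cn/\eta)^d$ (Anthony and Bartlett, 1999, Theorem 12.2). Apply this to the $T^2$ pairs in the pool. We obtain $\mathcal K_0\subset\mathcal K$, with $\log|\mathcal K_0|\le Cd\log T$, such that every pool Gram matrix is entrywise within $1/T$ of one from $\mathcal K_0$.

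Let $\mu_T$ and $\Sigma_T$ be the pool versions of $\mu$ and $\Sigma$. We claim that
$$\mathbb E\sup_k\big(\|\mu_T-\mu\|+\|\Sigma_T-\Sigma\|_{\rm HS}\big)\le C\sqrt{d\log T/T}\le\lambda^5 . \tag{10}$$
By symmetrisation, it suffices to bound the norms of the Rademacher sums of $Y_i\phi(X_i)$ and of $\phi(X_i)\otimes\phi(X_i)$, divided by $T$. Passing to $\mathcal K_0$ changes the squared norms of these sums by at most $2T$. For a fixed kernel, each norm has mean at most $\sqrt T$ and changes by at most $2$ when one sign is flipped. The bounded differences inequality and a maximum over $\mathcal K_0$ give (10).

With probability at least $1-\lambda$, the supremum in (10) is at most $\lambda^4$. Let $f^T_{k,s}$ and $A^T_k$ denote the ridge solution and explained value under $P_T$. Then
$$f^T_{k,s}-f_{k,s}=(\Sigma_T+s)^{-1}\big[(\mu_T-\mu)-(\Sigma_T-\Sigma)f_{k,s}\big]$$
has norm at most $\lambda^{5/2}$ for all $k$ and $s\ge\lambda$. It follows that $|A^T_k(\lambda)-A_k(\lambda)|\le\lambda^2$.

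Since $\mathcal K$ is countable and $f_{k,s}$ is continuous in $s$, almost surely every pool point satisfies all the bounds $|f_{k,s}|\le B$. Thus $P_T$ is $2B$-regular.

Condition on such a pool, and apply Theorem 2 to $P_T$ and $\mathcal K_0$ with parameters $2B$, $\theta/2$ and $\delta=1/4$. Its hypothesis holds because
$$\varepsilon^{-1}\log(4|\mathcal K_0|)\le C\kappa^{1/2-\theta}\le(\kappa/4)^{1/2-\theta/2}.$$
With probability at least $3/4$, every score in $\mathcal K_0$ is within $\varepsilon/2$ of $A^T_k(\lambda)$.

It remains to replace a kernel by its representative in $\mathcal K_0$. For pool Gram matrix $K$ and labels $y$, the regularised pool risk is $\lambda T^{-1}y^\top(K/T+\lambda)^{-1}y$. By the resolvent identity it changes by at most $1/(\lambda T)\le\lambda^2$.

By (4), $\|(I+\Gamma)^{-1}\|_{\rm op}\le2$, so $W$ changes by at most $4m/T$ in operator norm. The score therefore changes by at most $4m^{3/2}\sum_j|c_j|/T\le\lambda^2$.

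The total error is at most $\varepsilon/2+3\lambda^2\le\varepsilon$. The failure probability is at most $1/4+\lambda+m^2/T\le1/3$. ∎

## D Lower Bounds

We use the moment-matching method of Lepski et al. (1999), with the change of measure and Poisson mixture argument of Wu and Yang (2016). The following classical statement combines Chebyshev's formula for the best polynomial approximation of $1/x$ (Timan, 1963, Section 2.11) with the duality between approximation and moment matching.

**Theorem 9** (Moment Matching). *For $0<a<b$ and an integer $J\ge0$, there are two probability measures on $[a,b]$ whose moments agree up to order $J$, and whose expectations of $1/x$ differ by*
$$\Big(\frac1a-\frac1b\Big)\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^J .$$

### D.1 Proof of Theorem 3

Let $N=\lceil\kappa\rceil$. Since $N\ge\varepsilon^{-2}$, we can make $N$ as large as needed by decreasing $\varepsilon_0$. Also $N\lambda\le2$.

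**The Kernels.** The input space is $\{0,1,\dots,N\}$ and the label is $Y=\mathbf 1\{X=0\}$. Let $e_0,\dots,e_N$ be orthonormal, and let $\bar S\in[0,1]$ be a constant chosen below. Define $k_1,k_2$ through the feature maps
$$\phi_1(0)=\sqrt\lambda\,e_0,\qquad \phi_1(i)=\frac{e_0/\sqrt N+e_i}{\sqrt2},\qquad
\phi_2(0)=\sqrt{\frac\lambda{1+\bar S}},\qquad \phi_2(i)=0\qquad(i\ge1).$$
For $v\in[0,\infty)^N$, put
$$Z=1+\lambda\sum_iv_i,\qquad P_v(X=0)=\frac1Z,\qquad P_v(X=i)=\frac{\lambda v_i}Z .$$

Consider the ridge problem for $k_1$ at level $s$, with weight vector $w$, and put $t=\sqrt\lambda\,\langle w,e_0\rangle$. Minimising over the other coordinates shows that $Z$ times the objective equals
$$(1-t)^2+\frac{Zs}\lambda\,t^2\Big(1+\frac1N\sum_i\frac{\lambda v_i}{\lambda v_i+2Zs}\Big).$$
The optimal $t$ lies in $[0,1]$ and is the prediction at $0$. The prediction at $i\ge1$ is
$$\frac t{\sqrt{2N\lambda}}\cdot\frac{2Zs}{\lambda v_i+2Zs}\in[0,B].$$
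The ridge predictions for $k_2$ lie in $[0,1]$. Thus every $P_v$ is $B$-regular.

Taking $s=\lambda$ and $S=N^{-1}\sum_iv_i/(v_i+2Z)$, we obtain
$$R_{k_1}(\lambda)=\frac{1+S}{1+Z(1+S)},\qquad R_{k_2}(\lambda)=\frac{1+\bar S}{1+Z(1+\bar S)}.$$
Their difference has the sign of $S-\bar S$. When $Z\le4$,
$$|R_{k_1}(\lambda)-R_{k_2}(\lambda)|\ge|S-\bar S|/81 . \tag{11}$$

**Two Priors.** For this proof, set
$$\bar Z=1+N\lambda\in[1,3],\qquad J=\lceil\log N\rceil,\qquad h=\tfrac1{18}\log(1/\varepsilon),\qquad V=(J/h)^2 .$$
We have $h\ge1$ for small $\varepsilon_0$, and $J/h\ge36$ because $\varepsilon\ge\kappa^{-1/2}$.

Apply Theorem 9 with $a=1+2\bar Z$ and $b=V+2\bar Z$, and translate by $-2\bar Z$. This gives probability measures $\nu_0',\nu_1'$ on $[1,V]$ with equal moments up to order $J$. Write
$$S_j=\int\frac{\nu_j'(dv)}{v+2\bar Z},\qquad g=S_1-S_0>0,\qquad \bar S=\frac{S_0+S_1}2 .$$
Here $r:=\sqrt{a/b}\le3h/J\le1/12$ and $1/a-1/b\ge1/8$. Since $(1-r)/(1+r)\ge e^{-3r}$,
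$$g\ge\tfrac18e^{-9h}=\tfrac18\sqrt\varepsilon\ge\tfrac18N^{-1/4}. \tag{12}$$

Define $\nu_j(dv)=v^{-1}\nu_j'(dv)$ on $[1,V]$, and place the remaining mass at zero. The probability measures $\nu_0,\nu_1$ have equal moments up to order $J$. Both have mean $1$ and second moment at most $V$, and
$$\int\frac v{v+2\bar Z}\,\nu_j(dv)=S_j .$$

Under prior $j$, draw $v_1,\dots,v_N$ independently from $\nu_j$. Then
$$\mathbb E|Z-\bar Z|\le\lambda\sqrt{NV}\le2\sqrt{V/N}.$$
The map $Z\mapsto v/(v+2Z)$ is $\frac14$-Lipschitz on $[1,\infty)$ and takes values in $[0,1]$. Hence
$$\mathbb E|S-S_j|\le\tfrac12\sqrt{V/N}+\frac1{2\sqrt N}\le\frac J{\sqrt N}.$$
By (12) and Markov's inequality, for large $N$ we have $Z\le4$ and $|S-S_j|\le g/4$ with probability at least $0.99$.

On this event, $k_1$ is the better kernel under prior $0$, and $k_2$ is better under prior $1$. By (11), the risks differ by at least $\sqrt\varepsilon/2592$, which exceeds $\varepsilon$ for small $\varepsilon_0$. A successful selection therefore identifies the prior.

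**Indistinguishability.** Put
$$m'=\frac J{8e\lambda V}=\frac{h^2}{8e\lambda J}.$$
Observe independent Poisson counts, with mean $m'$ at input $0$ and mean $m'\lambda v_i$ at input $i$. Given $v$ and the total count, a random ordering of these observations is an i.i.d. sample from $P_v$.

The total is Poisson with mean $m'Z\ge m'$, and $m'\ge\kappa/(8eJ)$ is large. It is therefore at least $m'/2$ with probability at least $0.99$. An $\varepsilon$-accurate selector with $m\le m'/2$ would thus identify either prior from the counts with probability at least $2/3-0.02$. The two laws of the counts would have total variation distance greater than $1/4$.

However, the random means $m'\lambda v_i$ lie in $[0,\Lambda]$, where $\Lambda=J/(8e)$, and their first $J$ moments agree under the two priors. Expanding the exponential in the Poisson probabilities bounds the total variation distance for one coordinate by
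$$\frac12\sum_{n>J}\frac{(2\Lambda)^n}{n!}\le\frac12\sum_{n>J}4^{-n}\le4^{-J}.$$
The count at input $0$ has the same law under both priors. By independence, the total distance is at most $N4^{-J}\le N^{1-\log4}$, which is below $1/4$ for large $N$.

This contradiction shows that $m>h^2/(16e\lambda J)$, which is the claimed bound. ∎

### D.2 Proof of Theorem 4

Consider a partition kernel with $N$ cells of probability $1/N$, on which the label means are $\bar y_1,\dots,\bar y_N$. Its ridge solution equals $\bar y_i/(1+Ns)$ on cell $i$, and
$$A_k(\lambda)=\frac{N^{-1}\sum_i\bar y_i^2}{1+N\lambda}. \tag{13}$$

**Part (a).** Let $N=\lfloor1/(100\lambda)\rfloor$, let $X$ be uniform on $\{1,\dots,N\}$, and take $k(x,x')=\mathbf 1\{x=x'\}$. Let $Y\in\{-1,1\}$ have conditional mean $\gamma\sigma_i$ at $X=i$, where $\gamma=10\sqrt\varepsilon\le1/2$ and $\sigma$ is a uniform sign vector.

By (13), $R_k(\lambda)\le1-\gamma^2+\varepsilon$. A successful predictor $g$ therefore satisfies
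$$N^{-1}\sum_i(g(i)-\gamma\sigma_i)^2\le2\varepsilon=\gamma^2/50,$$
so it gets at most a $1/50$ fraction of the signs wrong. Including failures, the expected fraction of wrong signs is at most $1/50+1/3<0.36$.

Flipping one sign changes the law of $n$ labelled examples by at most $3n\gamma^2/N$ in Kullback–Leibler divergence. By Pinsker's inequality applied to each sign, the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{3n\gamma^2/(2N)}\big)$. Hence $n\ge cN/\gamma^2\ge c'/(\lambda\varepsilon)$.

**Part (b).** Let $N=\lfloor1/\lambda\rfloor$ and let $X=(X^{(1)},X^{(2)})$ be uniform on $\{1,\dots,N\}^2$. Let $k_j$ be the partition kernel of coordinate $j$. Under hypothesis $j\in\{1,2\}$, set $Y=\sigma_{X^{(j)}}$ for a uniform sign vector $\sigma$ with average $\bar\sigma$.

By (13), $k_j$ is better than the other kernel by at least $(1-\bar\sigma^2)/2$. This exceeds $1/4$ with probability at least $1-2/N$. An accurate selector therefore identifies $j$ with probability at least $2/3-2/N$.

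Suppose it reads at most $\sqrt N/1000$ labels in expectation. With probability at least $0.99$ it reads at most $\sqrt N/10$. Given this, with probability at least $0.99$, no two labelled inputs agree in either coordinate. On that event the observed labels are independent uniform signs under both hypotheses. The total variation distance is at most $0.02$, a contradiction for $N\ge100$.

**Part (c).** Let $Y=1$, let $X\in\{0,1\}^M$, and put $\tau=2\sqrt\lambda/B\le\sqrt\lambda$. Kernel $j$ has a scalar feature, equal to $\sqrt\lambda$ when $X^{(j)}=0$ and to $1$ otherwise. Choose $j^*$ uniformly, set $X^{(j^*)}=0$, and let the other coordinates be independent $\mathrm{Bernoulli}(\tau)$ variables.

Kernel $j^*$ has explained value $1/2$ and ridge predictions in $[0,1]$ almost surely. Every other kernel has $0\le\mu\le2\sqrt\lambda$ and $\Sigma\ge\tau$. Its ridge predictions thus lie in $[0,B]$, and its explained value is at most $4\lambda/\tau=2/\sqrt\kappa\le1/5$. The distribution is $B$-regular, and a successful selector must return $j^*$.

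Given $m$ examples, $j^*$ is uniform among the coordinates that are zero throughout the sample. The success probability is therefore at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}\big(M-1,(1-\tau)^m\big)}\le\frac1{M(1-\tau)^m}\le\frac{e^{2\tau m}}M .$$
For this to reach $2/3$ we need
$$m\ge\frac{\log(2M/3)}{2\tau}=\frac{\log(2M/3)}{4\lambda\sqrt\kappa},$$
which completes the proof. ∎
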